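# A globally and quadratically convergent Newton-type algorithm for edge convex minimum $L_p$-norm networks

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider the interpolation of $n$ scattered points in $R^3$ by a smooth edge convex curve network whose second derivative has minimal $L_p$-norm, $1<p<\infty$. A Newton-type algorithm for this problem is known to converge locally for non-degenerate, strictly convex data, with a quadratic rate for $p\le2$. We construct a modified algorithm that converges from every strictly feasible starting point and is ultimately quadratic for every $p$. The only assumption on the data is that an admissible network exists. The error in the $p$-th power of the norm has a geometric bound whose rate does not depend on the data or the triangulation. For integer data bounded by $R$, the relaxation part of the algorithm reaches relative accuracy $\varepsilon$ in $O(n\log(R/\varepsilon))$ real operations. Here $p$ is fixed, and evaluating a fixed function associated with $p$ counts as one operation.

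KEY WORDS: convex interpolation; minimum norm network; Newton's method; barrier method

## 1. INTRODUCTION

Nielson's method [1] for interpolating scattered data in $R^3$ triangulates the projections of the data, constructs a smooth curve network over the edges, and blends this network into a surface. For convex data, Andersson *et al*. [2] required the network to be convex along every edge and minimized the $L_2$-norm of its second derivative. They reduced this problem to a nonlinear system of equations. The reduction was extended to $L_p$-norms in References [3, 4].

Vlachkova [5] analysed Newton's method for this system. Her Theorem 3.2 gives superlinear convergence for $1<p<\infty$ and quadratic convergence for $p\le2$. It requires strictly convex, non-degenerate data and a starting vector close to the solution.

The univariate problem has been studied more extensively. Newton's method for it appears in References [6, 7]. For $p=2$, Dontchev *et al*. [8, 9] proved local quadratic convergence by nonsmooth analysis and gave a globally convergent damped version. The closest later work on networks is that of Qi and Yin [10]. They proved that the integrals arising for $p=2$ are strongly semismooth, the property that underlies quadratic convergence of generalized Newton methods, and applied this to the network problem. Thus quadratic convergence for $p=2$ is not a new feature of the present paper. We know of no corresponding result for networks with $p>2$, and of no operation count for the network problem that is nearly linear in $n$.

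In this paper we assume only that a smooth edge convex interpolating network exists. We construct an algorithm that converges quadratically for every $p\in(1,\infty)$ from every strictly feasible starting point. In contrast to Reference [5], degenerate data are allowed. We also obtain a global error bound with the factor $2^{-\nu}$ at iteration $\nu$. As in Reference [5], an iteration involves one sparse linear system, and the remaining work is $O(n)$ after initialization. This remaining work is a relaxation that moves one vertex gradient at a time. Used alone, it gives the operation count stated in the summary.

Several of our tools are known. Using the vertex gradients as unknowns goes back to Nielson [1]. We use the universal barrier of Nesterov and Nemirovskii [11] and the usual long-step barrier argument, in which each Newton step decreases the barrier function by a fixed amount. Blockwise damped Newton steps are studied by Lu [12]. Repairing local violations after halving a parameter resembles cost scaling for network flows [13]. Detecting vanishing quantities by a slowly decreasing threshold follows the idea of Facchinei *et al*. [14]. Our main new observation is that the curvature of the energy of an edge is uniformly comparable to a sum of contributions from its two ends. Consequently, tests at single vertices certify global accuracy.

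The paper is organized as follows. In Section 2 we recall the known results and reformulate the problem. In Section 3 we analyse the relaxation. Section 4 contains the Newton-type algorithm and the main theorem. In Section 5 we show by an example that the iteration of Reference [5] does have to be modified.

## 2. NOTATION AND RELATED RESULTS

Let $(x_i,y_i,z_i)$, $i=1,\dots,n$, be data with different projections $V_i=(x_i,y_i)$. Let $T$ be a triangulation with these vertices, domain $D$ and edge set $E$. We write $e_{ij}$ for the edge joining $V_i$ and $V_j$, $\|e\|$ for the length of $e$, and $m_i$ for the degree of $V_i$. Thus $\sum_i m_i=2|E|<6n$. The data are *strictly convex* if their piecewise linear interpolant $L$ is convex and its gradient jumps across every interior edge. Throughout, $1<p<\infty$ and $1/p+1/q=1$.

A *curve network* $F=\{f_e\}_{e\in E}$ consists of functions of arc length on the edges. It is *smooth* if its curves have a common tangent plane at each vertex $V_i$. We denote the gradient of this plane by $g_i\in R^2$. The class $\mathcal C_p(E)$ consists of the smooth interpolating networks with $f_e'$ absolutely continuous, $f_e''\in L_p$ and $f_e''\ge0$. We consider the problem

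$$(P_p)\qquad\text{Find }F^*\in\mathcal C_p(E)\text{ such that }\|F^{*\prime\prime}\|_p=\inf_{F\in\mathcal C_p(E)}\|F''\|_p$$

Hereafter we assume only that $\mathcal C_p(E)\ne\emptyset$.

The *basic curve networks* $B_{is}$ of Reference [2] form a basis of the networks that are linear on each edge and whose end values $w_{ij}$ (on $e_{ij}$ at $V_i$) satisfy

$$\sum_j w_{ij}\,\frac{V_j-V_i}{\|e_{ij}\|}=0,\qquad i=1,\dots,n\tag{2.1}$$

An interpolating network is smooth if and only if $\int_EF''B_{is}=d_{is}$ for all $is$, where the numbers $d_{is}$ depend only on the data [2]. Put $\varphi(\alpha)=\sum\alpha_{is}B_{is}$ and $\Phi(\alpha)_{is}=\int_E\varphi(\alpha)_+^{q-1}B_{is}$. For strictly convex data, References [2–4] give

$$F^{*\prime\prime}=\varphi(\alpha^*)_+^{q-1},\qquad\Phi(\alpha^*)=d\tag{2.2}$$

The data are called *degenerate* if $\varphi(\alpha^*)$ vanishes on a whole edge. The iteration studied in Reference [5] is

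$$\Phi'(\alpha^\nu)(\alpha^{\nu+1}-\alpha^\nu)=d-\Phi(\alpha^\nu)\tag{2.3}$$

We shall work with $g=(g_1,\dots,g_n)$ instead of $\alpha$. Define the *slacks*

$$a_{ij}(g)=z_j-z_i-g_i\cdot(V_j-V_i)$$

Note that $a_{ij}$ depends only on $g_i$, and that the slacks at $V_i$ determine $g_i$. Define also

$$\psi(a,b)=\inf\Big\{\frac1p\int_0^1f^p\ \Big|\ f\ge0,\ \int_0^1(1-t)f=a,\ \int_0^1tf=b\Big\}$$

The function $\psi$ is convex, symmetric and homogeneous of degree $p$. It is infinite outside the origin and the open quadrant $a,b>0$. Jensen's inequality gives $\psi\ge(a+b)^p/p$ on its domain. Finally, let

$$\psi_0(a,b)=\frac1p\Big(\frac q{q+1}\Big)^p\,\frac{(a+b)^{2p-1}}{b^{p-1}}$$

**Lemma 2.1.** *The following hold for $a,b>0$.*

(i) *The function $\psi$ is of class $C^2$. The infimum is attained only at $f=(u(1-t)+vt)_+^{q-1}$, where $(u,v)=\nabla\psi(a,b)$. Moreover, $\psi$ is of class $C^\infty$ for $1/q<b/a<q$, and $\psi=\psi_0$ for $b\le a/q$.*

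(ii) *We have $a|\psi_a|+b|\psi_b|\le(3p-2)\psi$. The second derivative $Q$ of $\psi$ in the direction $(a\xi,b\zeta)$ satisfies*

$$\frac p{4q^5}\,\psi\,(\xi^2+\zeta^2)\le Q\le5p^2q^3\,\psi\,(\xi^2+\zeta^2)\tag{2.4}$$

*The bounds (2.4) also hold for $\psi_0$ whenever $b\le a$.*

*Proof*

(i) Let $l(t)=u(1-t)+vt$ and $\theta(u,v)=\frac1q\int_0^1l_+^q$. For $u\ne v$ we have $\theta=(u_+^{q+1}-v_+^{q+1})/(q(q+1)(u-v))$. Hence $\theta$ is $C^2$ on $\Omega=\{\max(u,v)>0\}$, and it is clearly $C^\infty$ for $u,v>0$. Its Hessian on $\Omega$ is the positive definite matrix

$$\Theta(u,v)=(q-1)\int_{\{l>0\}}l^{q-2}\,(1-t,t)^{\rm T}(1-t,t)\,{\rm d}t$$

For $f\ge0$, Young's inequality gives $f^p/p\ge lf-l_+^q/q$, with equality only for $f=l_+^{q-1}$. So this function is the unique minimizer for $(a,b)=\nabla\theta(u,v)$, and $\psi(a,b)=ua+vb-\theta(u,v)$. In particular, $\nabla\theta$ is injective on $\Omega$.

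If $l=A(t_0-t)$ with $A>0$ and $0<t_0\le1$, integration gives

$$a+b=A^{q-1}t_0^q/q,\qquad \frac b{a+b}=\frac{t_0}{q+1},\qquad p\psi=\frac{A^qt_0^{q+1}}{q+1}$$

These points fill the sector $b\le a/q$, and eliminating $A$ and $t_0$ gives $\psi=\psi_0$ there. By symmetry, homogeneity and the connectedness of $\Omega$, the map $\nabla\theta$ is onto the open quadrant. Thus $\psi$ is the Legendre transform of $\theta$, its Hessian is $\Theta^{-1}$, and (i) follows.

(ii) By symmetry let $b\le a$. Put $\sigma=b/(a+b)\le1/2$ and $\xi'=2(1-\sigma)\xi-(1-2\sigma)\zeta$. For $\psi_0$, differentiation gives

$$Q=\tfrac12(p-1)\,\psi_0\,\big((2p-1)\xi'^2+\zeta^2\big)$$

Since $\xi'^2\le5(\xi^2+\zeta^2)$ and $\xi^2\le\xi'^2+\zeta^2$, the bounds (2.4) hold for $\psi_0$. If $b\le a/q$, then

$$a\psi_a/\psi=(2p-1)(1-\sigma)\in[0,2p-1],\qquad b\psi_b/\psi=(2p-1)\sigma-(p-1)\in[1-p,0]$$

This gives the first assertion in that sector.

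It remains to consider $u\ge v\ge0$. Here $a|\psi_a|+b|\psi_b|=p\psi$ by Euler's identity. By homogeneity let $u=1$, so that $1-t\le l\le1$. Then $\Theta$ lies, as a quadratic form, between $\Theta(1,1)$ and $\Theta(1,0)$. The first matrix has eigenvalues $(q-1)/6$ and $(q-1)/2$. The second has trace at most 1 and determinant $1/(pq(q+1))$. Therefore the eigenvalues of $\Theta^{-1}$ lie in $[1/q,6pq^2]$. Also $a,b\in[1/(2q^2),1/2]$ and $p\psi\in[1/(2q),1]$. These inequalities give (2.4). ■

We fix the constants

$$c=\frac1{240q^5},\qquad\Lambda=6p^2q^3,\qquad\eta=\frac c8,\qquad\tau=\frac\eta{2\Lambda}$$

**Lemma 2.2.** *Let $a,b>0$, $\rho=\max(|\xi|,|\zeta|)$ and*

$$\Delta=\psi(a+a\xi,b+b\zeta)-\psi(a,b)-\nabla\psi(a,b)\cdot(a\xi,b\zeta)$$

*Then*

$$\Delta\ge c\,\psi(a,b)\Big(\frac{\xi^2}{1+|\xi|}+\frac{\zeta^2}{1+|\zeta|}\Big)\tag{2.5}$$

*If $\rho\le1/(6p)$, then also $\Delta\le\Lambda\psi(a,b)(\xi^2+\zeta^2)$.*

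*Proof*

Let $\rho\le1/(6p)$, and consider the segment $(a+ta\xi,b+tb\zeta)$, $0\le t\le1$. By Lemma 2.1, $|{\rm d}\log\psi/{\rm d}t|\le(3p-2)\rho/(1-\rho)\le1/2$ on it. The factors $(1+t\xi)^{-2}$ and $(1+t\zeta)^{-2}$ lie in $[36/49,36/25]$. Taylor's formula and (2.4) yield

$$\frac p{20q^5}\,\psi(a,b)(\xi^2+\zeta^2)\le\Delta\le\Lambda\psi(a,b)(\xi^2+\zeta^2)$$

For $\rho>1/(6p)$, convexity gives $\Delta(\xi,\zeta)\ge6p\rho\,\Delta\big((\xi,\zeta)/(6p\rho)\big)\ge2c\rho\,\psi(a,b)$. In both cases $\Delta\ge2c\,\psi(a,b)\rho^2/(1+\rho)$, which implies (2.5). ■

Rescale an edge $e_{ij}$ to $[0,1]$. Integration by parts shows that an interpolating curve has the end slopes prescribed by $g_i$ and $g_j$ exactly when its second derivative has the moments $a_{ij}(g)$ and $a_{ji}(g)$. Hence $(P_p)$ is equivalent to minimizing the *energy*

$$W(g)=\sum_{e\in E}W_e(g),\qquad W_{e_{ij}}(g)=\|e_{ij}\|^{1-2p}\,\psi(a_{ij}(g),a_{ji}(g))$$

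Each $g$ with finite energy determines a network $F_g\in\mathcal C_p(E)$ with $\|F_g''\|_p^p=pW(g)$. On an edge with $W_e(g)=0$ this network is linear. On any other edge, $F_g''$ is the $(q-1)$-th power of the positive part of the linear function with end values

$$w_{ij}(g)=\|e_{ij}\|^{2-2p}\,\psi_a(a_{ij}(g),a_{ji}(g))\tag{2.6}$$

By Lemma 2.1(i), $W$ is lower semicontinuous, and it is coercive since $\psi\ge(a+b)^p/p$. So it attains its minimum $W^*$ at a point $g^*$. This point is unique by strict convexity of the $L_p$-norm. With $s=\max(p,q)$, Clarkson's inequalities and $\|(F''+F^{*\prime\prime})/2\|_p\ge\|F^{*\prime\prime}\|_p$ give

$$\|F''-F^{*\prime\prime}\|_p^s\le2^s\big(\|F''\|_p^s-\|F^{*\prime\prime}\|_p^s\big),\qquad F\in\mathcal C_p(E)\tag{2.7}$$

By an *operation* we mean an arithmetic operation, a comparison, a power, or an evaluation of $\psi$ with its first two derivatives, all in exact real arithmetic. By homogeneity, $\psi$ reduces to a fixed function of one variable. For $p=2$ it is piecewise rational. For other $p$, its evaluation in the sector $1/q<b/a<q$ amounts to solving one scalar equation.

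## 3. VERTEX RELAXATION

We first remove the slacks that are forced to vanish. Start with the polygons

$$\Pi_i=\{g_i\mid a_{ij}\ge0\text{ for all neighbours }j\}$$

They may be unbounded, but they contain no lines. As long as there is an edge with $a_{ij}\equiv0$ on $\Pi_i$ and $a_{ji}\not\equiv0$ on $\Pi_j$, replace $\Pi_j$ by its face $\{a_{ji}=0\}$. No point of finite energy is lost, so no polygon becomes empty. Each replacement lowers a dimension, so each polygon changes at most twice. The whole reduction, including the half-plane intersections, takes $O(n\log n)$ operations.

After the reduction, either both slacks of an edge vanish identically or neither does. In the second case we call the edge *free*.

**Definition 3.1.** *A point $g$ is strictly feasible if its slacks are positive on the free edges and zero on the others. The set of such points is denoted by $G$.*

The set $G$ is the product of the relative interiors of the $\Pi_i$. It is non-empty and $W$ is finite on it. If no edge is free the problem is already solved, so we exclude this case.

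Let $U_i$ be the linear space parallel to $\Pi_i$, and let $k_i=\dim U_i$. If $k_i=0$, then $g_i$ is fixed; we put $\Gamma_i=0$ and omit the vertex below. Otherwise, for each free edge $e_{ij}$ let $n_j$ be the orthogonal projection of $V_j-V_i$ onto $U_i$. For each corner $\mathbf v$ of $\Pi_i$ we choose a set $J_{\mathbf v}$ of $k_i$ such indices, as follows.

- If $k_i=2$, choose for each of the two sides meeting at $\mathbf v$ a slack that vanishes on that side.
- If $k_i=1$, choose a slack that vanishes at $\mathbf v$.

Put $\mathbf y_j=n_j/a_{ij}(g)$ and $K_{\mathbf v}={\rm conv}(0,\mathbf y_j:j\in J_{\mathbf v})$. We define

$$\Gamma_i(g_i)=\log\sum_{\mathbf v}{\rm vol}\,K_{\mathbf v},\qquad\pi_{\mathbf v}=\frac{{\rm vol}\,K_{\mathbf v}}{\sum_{\mathbf v'}{\rm vol}\,K_{\mathbf v'}}$$

where vol is $k_i$-dimensional volume. Each ${\rm vol}\,K_{\mathbf v}$ is a positive constant divided by $\prod_{j\in J_{\mathbf v}}a_{ij}(g)$. The function $\Gamma_i$ is the universal barrier [11] of $\Pi_i$. We prove the properties we need directly.

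For $h\in U_i$, the relative change of $a_{ij}$ caused by adding $h$ to $g_i$ is $\xi_j=-\mathbf y_j\cdot h$. Put

$$r_i(h)=\max_j|\xi_j|,\qquad S_i(h)=\sum_{\mathbf v}\pi_{\mathbf v}\sum_{j\in J_{\mathbf v}}\xi_j^2$$

where the maximum is over all free edges at $V_i$.

**Lemma 3.1.** *We have $r_i^2\le16S_i$. If $g_i+h$ lies in the relative interior of $\Pi_i$, then*

$$\Gamma_i(g_i+h)-\Gamma_i(g_i)-\nabla\Gamma_i(g_i)\cdot h\ge\frac{S_i}{2(1+r_i)}$$

*If $r_i\le1/2$, the left-hand side is at most $4S_i$.*

*Proof*

Let $K$ be the convex hull of $0$ and all the $\mathbf y_j$. The cones generated by the $K_{\mathbf v}$ are the outer normal cones of $\Pi_i$ at its corners. They have disjoint interiors. They cover $K$, because for $\mathbf y\in K$ the linear function $\mathbf y\cdot g_i$ is bounded above on $\Pi_i$. Moreover, $\mathbf y_j\cdot(\mathbf v-g_i)\le1$ for all $j$, with equality for $j\in J_{\mathbf v}$. Therefore the simplices $K_{\mathbf v}$ tile $K$.

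Choose $j$ with $|\xi_j|=r_i$. On the subset $\frac34\mathbf y_j+\frac14K$ of $K$ we have $|\mathbf y\cdot h|\ge r_i/2$. So the mean of $(\mathbf y\cdot h)^2$ over $K$ is at least $4^{-k_i-1}r_i^2$. Its mean over $K_{\mathbf v}$ is $\xi_j^2/3$ if $k_i=1$, and

$$(\xi_j^2+\xi_j\xi_{j'}+\xi_{j'}^2)/6\le(\xi_j^2+\xi_{j'}^2)/4$$

if $k_i=2$, where $j,j'$ now denote the elements of $J_{\mathbf v}$. In both cases $r_i^2\le16S_i$.

The left-hand side in the lemma equals

$$\log\sum_{\mathbf v}\pi_{\mathbf v}\prod_{j\in J_{\mathbf v}}(1+\xi_j)^{-1}+\sum_{\mathbf v}\pi_{\mathbf v}\sum_{j\in J_{\mathbf v}}\xi_j$$

The lower bound follows from Jensen's inequality and $\xi-\log(1+\xi)\ge\xi^2/(2(1+|\xi|))$. For the upper bound use $\log t\le t-1$, the arithmetic–geometric mean inequality, and the estimates

$$(1+\xi)^{-1}\le1-\xi+2\xi^2,\qquad(1+\xi)^{-2}\le1-2\xi+8\xi^2\qquad(|\xi|\le1/2)$$

■

Let $\omega_i=m_i/(2|E|)$, so that $\sum\omega_i=1$. For $\mu>0$ and $g\in G$ define

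$$W_\mu(g)=W(g)+\mu\sum_i\omega_i\Gamma_i(g_i),\qquad\|h\|_i^2=\sum_{e_{ij}\text{ free}}W_{e_{ij}}(g)\,\xi_j^2+\mu\omega_iS_i(h)$$

The second expression is a positive definite quadratic form on $U_i$. Lemma 3.1 gives

$$r_i(h)\le4\|h\|_i/\sqrt{\mu\omega_i}\tag{3.1}$$

Let $\gamma_i\in U_i$ be the gradient of $W_\mu$ with respect to $g_i$. Let $h_i$ maximize $-\gamma_i\cdot h$ subject to $\|h\|_i^2\le\mu\omega_i$, and put $\lambda_i=-\gamma_i\cdot h_i/(\mu\omega_i)$. Finding $h_i$ requires only a linear system of order at most two. We call $g$ *$\mu$-centred* if $\lambda_i\le\eta$ for all $i$.

**Algorithm 3.1.** (Vertex relaxation for a given $\mu$)

While there is a vertex with $\lambda_i>\eta$, choose any such vertex and replace $g_i$ by $g_i+\tau h_i$.

**Lemma 3.2.** *Suppose that $g\in G$ and $W_\mu(g)-\inf_GW_\mu\le M\mu$, where $M\ge1$. Then Algorithm 3.1, started at $g$, remains in $G$ and stops after $O(Mn/(\tau\eta))$ operations.*

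*Proof*

By (3.1), a step has $r_i\le4\tau\le1/(6p)$, so it remains in $G$. By the upper bounds in Lemmas 2.2 and 3.1, it decreases $W_\mu$ by at least

$$(\tau\lambda_i-\Lambda\tau^2)\mu\omega_i\ge\tfrac12\tau\eta\,\mu\omega_i$$

Hence the sum of the degrees $m_i$ over all steps is at most $4M|E|/(\tau\eta)$.

We store $\gamma_i$ and the matrix of $\|\cdot\|_i^2$ at each vertex, together with a list of the vertices with $\lambda_i>\eta$. Initializing these takes $O(n)$ operations. After a step at $V_i$, its own quantities are recomputed in $O(m_i)$ operations. At each neighbour only the term belonging to the common edge changes, so that neighbour is updated and tested in $O(1)$ operations. ■

The next lemma shows that the tests at the vertices control the global error.

**Lemma 3.3.** *If $g\in G$ is $\mu$-centred, then*

$$W_\mu(g)-\inf_GW_\mu\le\mu/2,\qquad W(g)-W^*\le4\mu$$

*Proof*

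Let $g'\in G$ and $t_i=\|g_i'-g_i\|_i/\sqrt{\mu\omega_i}$. Apply (2.5) on every free edge, and assign each of its two terms to the corresponding end of the edge. Adding the lower bound of Lemma 3.1 and using (3.1), we get

$$W_\mu(g')-W_\mu(g)\ge\mu\sum_i\omega_i\Big(-\eta t_i+\frac{c\,t_i^2}{1+4t_i}\Big)$$

The bracket is non-negative for $t_i\ge1/4$, since $\eta=c/8$. It is at least $-\eta/4$ otherwise. This proves the first inequality.

Now take $g'=(g+g^*)/2\in G$. No slack is reduced by more than one half, so $\Gamma_i(g_i')\le\Gamma_i(g_i)+2\log2$. By the first inequality and convexity,

$$W(g)-\mu/2\le\tfrac12(W(g)+W^*)+2\mu\log2$$

Thus $W(g)-W^*\le(1+4\log2)\mu\le4\mu$. ■

Given $g^0\in G$, put $\mu_\nu=2^{-\nu}W(g^0)$. Let $\hat g^0$ be the output of Algorithm 3.1 with parameter $\mu_0$, started at $g^0$. Let $\hat g^{\nu+1}$ be its output with parameter $\mu_{\nu+1}$, started at $\hat g^\nu$. We measure the quality of the starting point by

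$$\kappa=\max\ pW(g^0)\,\|e_{ij}\|^{2p-1}a_{ij}(g^0)^{-p}\ \ge1$$

where the maximum is over both ends of all free edges.

**Theorem 3.1.** *If $\mathcal C_p(E)\neq\emptyset$ and $g^0\in G$, then $W(\hat g^\nu)-W^*\le4\mu_\nu$ for all $\nu$. After the reduction, computing $\hat g^0$ takes $O(n(1+\log\kappa))$ operations, and each further $\hat g^\nu$ takes $O(n)$ operations. The implied constants are at most an absolute multiple of $p^2q^{13}$.*

*Proof*

The error bound is Lemma 3.3. For the operation counts we estimate $M$ in Lemma 3.2, noting that $1/(\tau\eta)=O(p^2q^{13})$.

Let $g\in G$ and $t=W(g)/\mu_0$. Since $\psi\ge a^p/p$, we have $(a_{ij}(g)/a_{ij}(g^0))^p\le\kappa t$ on the free edges. Hence

$$\Gamma_i(g_i^0)-\Gamma_i(g_i)\le2\log\max(1,\kappa t)\le2\log\kappa+t$$

It follows that $W_{\mu_0}(g^0)-W_{\mu_0}(g)\le(1+2\log\kappa)\mu_0$.

For the later runs use the identity $W_{\mu/2}=\frac12(W_\mu+W)$. If $g$ is $\mu$-centred, Lemma 3.3 gives

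$$W_{\mu/2}(g)-\inf_GW_{\mu/2}\le\mu/4+2\mu$$

So $M=5$ suffices. ■

**Corollary 3.1.** *Let $\mathcal C_p(E)\ne\emptyset$, and let all $x_i,y_i,z_i$ be integers of absolute value at most $R$, where $R\ge2$. For $0<\varepsilon<1/2$, a network $F\in\mathcal C_p(E)$ with*

$$\|F''-F^{*\prime\prime}\|_p\le\varepsilon\|F^{*\prime\prime}\|_p$$

*can be computed in $O(n\log(R/\varepsilon))$ operations. The implied constant depends only on $p$.*

*Proof*

We have $W^*=0$ exactly when all the slacks can be made zero. This is tested, and the problem then solved, in $O(n)$ operations. Suppose that $W^*>0$.

Then some data point and three of its neighbours are not coplanar. The determinant with the three rows $(V_j-V_i,z_j-z_i)$ is a non-zero integer. It does not change when its last column is replaced by the slacks $a_{ij}(g^*)$. So one of these slacks is at least $1/(24R^2)$. Edge lengths lie in $[1,3R]$, and therefore $W^*\ge R^{-C}$. Here and below in this proof, $C$ depends only on $p$.

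Take as $g_i^0$ the mean of the corners of $\Pi_i$ plus one direction vector for each unbounded side (a ray counts as its own side). These vectors can be chosen among the vectors $V_j-V_i$ rotated by $\pm\pi/2$. Every free slack is positive at a corner or increases along one of these directions, so $g^0\in G$.

The corners solve $2\times2$ integer systems with entries at most $2R$ in absolute value. There are at most $n\le(2R+1)^2$ corners. Hence all free slacks of $g^0$ lie in $[R^{-C},R^C]$, and Lemma 2.1(i) gives $W(g^0),\kappa\le R^C$. By Theorem 3.1 and (2.7), the network belonging to $\hat g^\nu$ has the required accuracy for some $\nu=O(\log(R/\varepsilon))$. The reduction costs $O(n\log n)=O(n\log R)$ operations. ■

## 4. NEWTON-TYPE ALGORITHM

There are two obstacles to quadratic convergence. The function $\psi$ is singular at the origin, and its Hessian need not be Lipschitz continuous across the rays $b/a=q^{\pm1}$. We remove the first by fixing the small slacks at zero. We remove the second by using $\psi_0$ slightly beyond its sector.

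**Algorithm 4.1.** (Newton-type algorithm)

*Step 1.* Choose $g^0\in G$ and compute $\hat g^0$. For $\nu=0,1,\dots$ put $\delta_\nu=2^{-\nu/4}$ and perform Steps 2–4.

*Step 2.* Let $Z_\nu=\{e\mid W_e(g^\nu)\le\delta_\nu\mu_0\}$. Let $X_\nu$ be the affine space of all $g$ whose slacks vanish on the edges of $Z_\nu$. Find $\bar g\in X_\nu$ whose slacks on the other edges are nearest, in the Euclidean norm, to those of $g^\nu$. If $X_\nu$ is empty, or one of these slacks of $\bar g$ is not positive, go to Step 4.

*Step 3.* For each $e\notin Z_\nu$, order its slacks so that $b\le a$ at $\bar g$. If $b/(a+b)\le1/(q+1)+\delta_\nu$ at $\bar g$, replace $\psi$ by $\psi_0$ in $W_e$. Let $\widetilde W$ be the sum of the resulting terms over $e\notin Z_\nu$. Take one Newton step from $\bar g$ for minimizing $\widetilde W$ on $X_\nu$, and call the result $\tilde g$.

*Step 4.* Compute $\hat g^{\nu+1}$. If $\tilde g$ was computed in this iteration and $W(\tilde g)\le W(\hat g^{\nu+1})+\mu_{\nu+1}$, put $g^{\nu+1}=\tilde g$. Otherwise put $g^{\nu+1}=\hat g^{\nu+1}$.

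The least squares problem in Step 2 splits over the vertices and takes $O(n)$ operations. Its solution is unique because the slacks determine $g$. For the same reason, (2.4) shows that the matrix in Step 3 is positive definite. It has order at most $2n$ and couples only adjacent vertices. Thus the algorithm is well defined. Theorem 3.1 and Step 4 give

$$\epsilon_\nu:=W(g^\nu)-W^*\le5\cdot2^{-\nu}\mu_0\tag{4.1}$$

Let $Z^*$ be the set of edges on which $F^*$ is linear. Let $\mathbf a(g)$ be the vector of the slacks on the remaining edges. All entries of $\mathbf a(g^*)$ are positive. In the rest of this section, $C$ denotes constants that may depend on $p$, the data and $g^0$, but not on $\nu$.

**Lemma 4.1.** *We have $W_e(g^\nu)\le\epsilon_\nu$ for $e\in Z^*$, and $|\mathbf a(g^\nu)-\mathbf a(g^*)|\le C\sqrt{\epsilon_\nu}$ for large $\nu$.*

*Proof*

Let $h=g^\nu-g^*$ and $W^c=\sum_{e\notin Z^*}W_e$. For $e\in Z^*$ we have $W_e(g^*+th)=t^pW_e(g^\nu)$. Since $p>1$ and $g^*$ is optimal, it follows that $\nabla W^c(g^*)\cdot h\ge0$. Therefore

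$$\epsilon_\nu\ge\sum_{e\in Z^*}W_e(g^\nu)+\sum_{e\notin Z^*}\big(W_e(g^\nu)-W_e(g^*)-\nabla W_e(g^*)\cdot h\big)$$

All the terms are non-negative, which proves the first assertion. The second follows by applying (2.5) to the terms of the last sum, since $\epsilon_\nu\to0$. ■

**Lemma 4.2.** *For all large $\nu$ we have $Z_\nu=Z^*$, Step 3 is performed, and*

$$|\tilde g-g^*|\le C|\bar g-g^*|^2,\qquad W(\tilde g)-W^*\le C\epsilon_\nu^2\tag{4.2}$$

*Proof*

By Lemma 4.1 and (4.1), $W_e(g^\nu)=o(\delta_\nu)$ for $e\in Z^*$, while $W_e(g^\nu)\to W_e(g^*)>0$ for $e\notin Z^*$. So $Z_\nu=Z^*$ for large $\nu$. Then $X_\nu$ is a fixed affine space $X$ containing $g^*$.

The vector $\mathbf a(\bar g)$ is the orthogonal projection of $\mathbf a(g^\nu)$ onto $\mathbf a(X)$, and the affine map $\mathbf a$ is injective on $X$. Hence

$$|\bar g-g^*|\le C|\mathbf a(\bar g)-\mathbf a(g^*)|\le C|\mathbf a(g^\nu)-\mathbf a(g^*)|\le C\sqrt{\epsilon_\nu}=o(\delta_\nu)\tag{4.3}$$

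Thus Step 3 is performed. Moreover, for large $\nu$ it replaces $\psi$ by $\psi_0$ on exactly those edges for which $b/(a+b)\le1/(q+1)$ at $g^*$. The order of the slacks on these edges is fixed, since $1/(q+1)<1/2$.

Consequently $\widetilde W$ no longer depends on $\nu$, and by Lemma 2.1(i) it is $C^\infty$ near $g^*$. The functions $\psi$ and $\psi_0$ have the same gradient throughout the sector $0<b\le a/q$, including the ray $b=a/q$. So $\widetilde W$ and $W^c$ have the same gradient at $g^*$.

Near $g^*$ in $X$, the function $W=W^c$ is $C^2$ and has its minimum at $g^*$. Hence $g^*$ is a stationary point of $\widetilde W|_X$, and the Hessian there is positive definite by (2.4). The classical local estimate for a Newton step [15] gives the first inequality in (4.2). Finally, $W(\tilde g)-W^*\le C|\tilde g-g^*|^2$, and the second inequality follows from (4.3). ■

To compare with Reference [5], we also recover the coefficients in (2.2). Let $\alpha^\nu$ be a vector for which the end values of $\varphi(\alpha^\nu)$ are the least squares fit to the numbers $w_{ij}(g^\nu)$ of (2.6), taken over the edges with $W_e(g^\nu)>0$. This computation also splits over the vertices. It is not needed by the algorithm. We shall use the condition

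(L) *At every vertex, the incident edges that belong to $Z^*$ have linearly independent directions.*

By (2.1), condition (L) says that no non-zero $\varphi(\alpha)$ vanishes on all the edges outside $Z^*$. For non-degenerate data it is therefore equivalent to the invertibility of $\Phi'(\alpha^*)$, on which the theorem of Reference [5] rests.

Condition (L) also holds for all strictly convex data, degenerate or not, if $D$ is convex and no three data points are collinear in $R^3$. Indeed, the tangent plane of $F^*$ at $V_i$ supports $L$. The contact set is convex and is a union of cells of $T$. So it is a single vertex, edge or triangle, and it contains all the edges of $Z^*$ at $V_i$.

We can now state the main result.

**Theorem 4.1.** *Let $1<p<\infty$ and $\mathcal C_p(E)\ne\emptyset$. Let $g^0$ be any strictly feasible point, let $g^\nu$ be generated by Algorithm 4.1, and put $F^\nu=F_{g^\nu}$.*

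(i) *Every $F^\nu$ belongs to $\mathcal C_p(E)$, the second derivatives $F^{\nu\prime\prime}$ converge to $F^{*\prime\prime}$ in $L_p$, and*

$$\|F^{\nu\prime\prime}\|_p^p-\|F^{*\prime\prime}\|_p^p\le5\cdot2^{-\nu}\|F^{0\prime\prime}\|_p^p,\qquad\nu\ge0$$

*After Step 1, each iteration requires at most one sparse positive definite linear system of order at most $2n$ and $O(n)$ further operations. The implied constant depends only on $p$.*

(ii) *The convergence is quadratic. There are $C$ and $\nu_0$, depending on $p$, the data and $g^0$, such that for $\nu\ge\nu_0$*

$$|g^{\nu+1}-g^*|\le C|g^\nu-g^*|^2,\qquad\epsilon_{\nu+1}\le C\epsilon_\nu^2$$

*and $\|F^{\nu\prime\prime}-F^{*\prime\prime}\|_\infty\le C|g^\nu-g^*|^{\min(1,q-1)}$.*

(iii) *If, in addition, (2.2) and (L) hold, then $|\alpha^\nu-\alpha^*|\le C|g^\nu-g^*|$ for all large $\nu$.*

*Proof*

Part (i) follows from (4.1), (2.7) and Theorem 3.1.

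By (4.1) and (4.2), for large $\nu$ we have

$$W(\tilde g)-W^*\le C4^{-\nu}\le\mu_{\nu+1}$$

Since $W(\hat g^{\nu+1})\ge W^*$, Step 4 accepts $\tilde g$ for all large $\nu$. From then on the iterates lie in $X$, so $\bar g=g^\nu$. They converge to $g^*$ by (4.3), and (4.2) gives both quadratic estimates.

On $Z^*$ both $F^{\nu\prime\prime}$ and $F^{*\prime\prime}$ now vanish. On the other edges the functions (2.6) are $C^1$ near $g^*$. The last estimate in (ii) follows because $t\mapsto t_+^{q-1}$ is locally Hölder continuous with exponent $\min(1,q-1)$.

For large $\nu$, the fit defining $\alpha^\nu$ is taken over $E\setminus Z^*$. By (L), the linear map from $\alpha$ to the end values of $\varphi(\alpha)$ on these edges is injective. By (2.2), it sends $\alpha^*$ to $(w_{ij}(g^*))$. Thus $\alpha^\nu-\alpha^*$ is a fixed linear function of $(w_{ij}(g^\nu)-w_{ij}(g^*))$, and (iii) follows. ■

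## 5. AN EXAMPLE AND CONCLUDING REMARKS

We construct degenerate data for which the iteration (2.3) behaves badly. Let $T$ consist of the triangles $123$, $134$, $146$ and $456$, with

$$V_1=(0,0),\quad V_2=(x_2,-1),\quad V_3=(1,0),\quad V_4=(1,1),\quad V_5=(1-x_2,2),\quad V_6=(0,1)$$

Choose $x_2\in(1/2,1)$ so that

$$\|e_{12}\|^{q+1}-\|e_{23}\|^{q+1}=(q+1)/2$$

This is possible because the left-hand side equals $0$ at $x_2=1/2$ and $2^{(q+1)/2}-1>(q+1)/2$ at $x_2=1$. Put

$$z_1=z_4=0,\qquad z_3=z_6=\frac14,\qquad z_2=z_5=\frac{x_2+1}4+\frac{\|e_{12}\|^{q+1}}{q+1}$$

The domain is a convex hexagon. The data are strictly convex and symmetric about $(1/2,1/2)$.

Take $g_1=-g_4=(1/4,-1/4)$ and $g_3=-g_6=(1/4,-3/4)$. Then

$$a_{13}=a_{31}=a_{14}=0,\quad a_{16}=a_{34}=\frac12,\quad a_{12}=\frac{\|e_{12}\|^{q+1}}{q+1},\quad a_{32}=\frac{\|e_{23}\|^{q+1}}{q+1}$$

Consider the end values

$$w_{12}=\|e_{12}\|,\quad w_{13}=-x_2,\quad w_{14}=0,\quad w_{16}=1$$

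$$w_{32}=\|e_{23}\|,\quad w_{31}=x_2-1,\quad w_{34}=1,\quad w_{21}=w_{23}=0$$

extended by symmetry. They satisfy (2.1), so they define a network $\varphi(\alpha^*)$. The moments of $\varphi(\alpha^*)_+^{q-1}$ on the rescaled edges agree with the slacks above. Smoothness is automatic at $V_2$ and $V_5$, which have degree two. Hence $\varphi(\alpha^*)_+^{q-1}$ is the second derivative of a network in $\mathcal C_p(E)$, and $\Phi(\alpha^*)=d$. This network is optimal by Young's inequality, as in Lemma 2.1. Condition (L) holds, but $\varphi(\alpha^*)$ vanishes on $e_{14}$, so the data are degenerate.

**Proposition 5.1.** *Consider the iteration (2.3) for these data. If $2<p<3$, there are starting vectors arbitrarily close to $\alpha^*$ for which $|\alpha^\nu-\alpha^*|^{1/\nu}\to p-2$. If $p>3$, there are starting vectors arbitrarily close to $\alpha^*$ whose iterates leave a fixed neighbourhood of $\alpha^*$.*

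*Proof*

Let $h=\alpha-\alpha^*$, and let $w=Ph$ be the pair of end values of $\varphi(\alpha)$ on $e_{14}$. By (2.1), the linear map $P$ is onto $R^2$. Let $P^+$ be a right inverse of it. With $\theta$ and $\Theta$ as in Lemma 2.1, write

$$\Phi(\alpha)-d=\Psi(\alpha)+\sqrt2\,P^{\rm T}\nabla\theta(w)$$

The part $\Psi$ is $C^\infty$ near $\alpha^*$, because $w_{21}=w_{23}=w_{54}=w_{56}=0$ for every $\alpha$ and the other end values off $e_{14}$ are non-zero at $\alpha^*$. Also $\Psi(\alpha^*)=0$. By (L), the matrix $A=\Psi'(\alpha)$ is uniformly positive definite near $\alpha^*$.

Suppose that $|h|\le\rho$ with $\rho$ small, that $|h|^2\le|w|$, and that $w\neq0$ makes an angle of at most $\pi/8$ with $\pm(1,-1)$. Put $H=\sqrt2\,\Theta(w)$. By homogeneity, $\|H^{-1}\|=O(|w|^{2-q})$ and $\sqrt2\,\nabla\theta(w)=(p-1)Hw$. So the next error $h'$ in (2.3) satisfies

$$(A+P^{\rm T}HP)h'=(2-p)P^{\rm T}Hw+O(|h|^2)$$

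For $k=h'-(2-p)P^+w$ this gives $(A+P^{\rm T}HP)k=O(|w|)$. Hence $k=O(|w|)$, and then $HPk=O(|w|)$. With $w'=Ph'$ we obtain

$$h'=O(|w|),\qquad w'=(2-p)w+O(|w|^{3-q})$$

Since $q<2$, it follows for small $\rho$ that $|w'|/|w|$ is close to $p-2$ and that $|h'|^2\le|w'|$. The line spanned by $w$ turns by an angle $O(|w|^{2-q})$.

Start from $h^0=P^+(t,-t)$ with $t>0$ small. As long as the above conditions hold, $|w^\nu|$ decreases geometrically for $p<3$ and increases geometrically for $p>3$. So the total turning angle is $O(\rho^{2-q})$, which is less than $\pi/8$ for small $\rho$. By induction, the conditions persist as long as $|h^\nu|\le\rho$, and $|h^\nu|$ is comparable to $|w^\nu|$. For $p<3$ the iterates stay in this ball and $|w^{\nu+1}|/|w^\nu|\to p-2$. For $p>3$ they must leave it. ■

Thus the non-degeneracy assumption cannot simply be deleted from the theorem of Reference [5]. Algorithm 4.1 converges quadratically for the same data.

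We have not optimized the constants $\eta$ and $\tau$, and we report no numerical experiments. Lemma 3.2 remains valid if $\tau h_i$ is replaced by any step at $V_i$ that stays in $G$, costs $O(m_i)$ operations and decreases $W_\mu$ at least as much. The bounds in Theorem 4.1(i) are uniform in the data. We have no uniform bound for the index $\nu_0$ at which quadratic convergence begins.
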